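# Truncated Hilbert Transform: Uniqueness by a Power Series Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short real-variable proof of You's theorem that an integrable function is determined by its own values and those of its Hilbert transform on a common interval. The proof differentiates the data at one point, integrates one explicit power series term by term, and takes a dominated limit. It requires no analytic continuation, boundary value formula, Fourier transform or approximation theorem. A variant of the series then gives an explicit inversion formula, which also covers the cosh-weighted Hilbert transform.

## I. Background and introduction

Several problems of image reconstruction from truncated projections reduce to inverting a Hilbert transform that is measured on a short interval only [1, 2]. For an integrable function $f(t)$ on $(-1,1)$, real or complex, write

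$$F(s)=\frac1\pi\int_{-1}^{1}\frac{f(t)}{s-t}\,dt, \tag{1.1}$$

with a principal value where needed. The restriction of $F(s)$ to the measured interval is the truncated Hilbert transform (THT). You [3, Theorem 1] proved that $f\in L^p(-1,1)$, $p\ge1$, is determined by $f$ and $F$ on one subinterval of $(-1,1)$, and also by $F$ alone on an interval outside $[-1,1]$.

Earlier proofs of results of this kind follow two main routes. The first leaves the real line. The proof in [3] continues the Cauchy integral of $f$ analytically and then recovers $f$ by Privalov's version of the Sokhotski–Plemelj formulas. For smaller classes of functions, Rüland [4, Lemma 2.7] used a harmonic extension, and Kenig, Ponce and Vega [5, Corollary 2.2] used Schwarz reflection. The second route reads moments of $f$ from the data and appeals to a theorem saying that moments determine a function. Ilmavirta and Mönkkönen [6] treated Riesz potentials in this way, using the Kelvin transform and the density of polynomials. García-Ferrero and Rüland [7] derived stability of the THT from that of the Hausdorff moment problem, and Grube [8] recently used Carleman's condition for a nonlinear analogue. The one-dimensional form of the argument in [6] is the simplest earlier proof known to us, and the closest to ours.

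In this paper we keep the first step of the second route and dispense with the moment theorem. A single explicit test function shows that the difference of two solutions has a constant primitive. The test function is Phragmén's double exponential [9], evaluated at $x/t$. This device is classical in the theory of the Laplace transform, where it proves Lerch's theorem and Mikusiński's theorem on bounded moments; see [10] and [11, Section VI.5]. Our contribution is its direct application to the THT. Section II contains the complete proof of the uniqueness theorem. Section III, which is not needed for that proof, treats inversion and the cosh weight. No result from the references is used in the proofs.

## II. Uniqueness of the THT

We extend $f$ by zero to $\mathbb R$, so that $L^p(-1,1)\subset L^1(\mathbb R)$ for every $p\ge1$. Integrals without limits are over $\mathbb R$. Functions that agree almost everywhere are identified, and the data need only be given almost everywhere.

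**Theorem 1** (You [3]). *Let $f\in L^p(-1,1)$, $p\ge1$, and let $a<b$. Each of the following sets of data determines $f$, and hence $F$, on all of $(-1,1)$:*

*1. the values of $f$ and $F$ on $I=(a,b)\cap(-1,1)$, provided that $I$ is not empty;*

*2. the values of $F$ on $I=(a,b)$, provided that $a>1$ or $b<-1$.*

**Proof.** Let $g\in L^1(\mathbb R)$ be the difference of two functions with the same data. In both cases $g$ and its Hilbert transform vanish almost everywhere on $I$. After a translation we may assume that $0\in I$. Since $g=0$ on $I$, the integral $\int g(t)(t-s)^{-1}dt$ is nonsingular for $s\in I$ and can be differentiated there under the integral sign. Its derivatives at $s=0$ give

$$\int g(t)\,t^{-j}\,dt=0,\qquad j=1,2,\dots \tag{2.1}$$

For $n\ge1$ put

$$E_n(u)=\exp\left(-e^{\,n(1-u)}\right).$$

This is an everywhere convergent power series in $u$, because expanding both exponentials gives a double series with absolute sum $\exp(e^{n(1+|u|)})$. Fix a real number $x$. As $x/t$ is bounded outside $I$, we may integrate the series for $g(t)E_n(x/t)$ term by term. By (2.1) only the constant term remains:

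$$\int g(t)\,E_n(x/t)\,dt=E_n(0)\int g(t)\,dt. \tag{2.2}$$

Let $n\to\infty$. We have $0<E_n<1$, and $E_n(u)$ tends to $1$ for $u>1$ and to $0$ for $u<1$. Moreover, $x/t>1$ exactly when $t$ lies strictly between $0$ and $x$. Dominated convergence therefore turns (2.2) into

$$\int_0^x g(t)\,dt=0.$$

This holds for every real $x$, so $g=0$ almost everywhere. □

**Remark 1.** The transform entered the proof only through its derivatives at one point of $I$. Thus, when $f$ is known on $I$, it suffices to know $F$ on a sequence of distinct points converging to a point of $I$. Indeed, by Taylor's formula, all derivatives of a smooth function vanish at a limit point of its zeros. For $L^2$ functions, uniqueness from vanishing of infinite order was obtained by complex analysis in [5, Lemma 4.1].

## III. Series inversion of the THT and the cosh-weighted Hilbert transform

For $\mu\in\mathbb C$, the transform that arises in emission tomography with constant attenuation is

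$$F_\mu(s)=\frac1\pi\int_{-1}^{1}\frac{\cosh[\mu(s-t)]}{s-t}\,f(t)\,dt, \tag{3.1}$$

so that $F_0=F$. Replacing $E_n(u)$ by the even function $1-\exp(-u^{2n})$ gives one inversion formula for all $\mu$.

**Theorem 2.** *Let $f\in L^1(-1,1)$ vanish on an open interval $I\subset\mathbb R$. For all $\mu\in\mathbb C$, $s\in I$ and $r>0$,*

$$\int_{s-r}^{s+r}f(t)\,dt=\pi\lim_{n\to\infty}\sum_{k=1}^{\infty}\frac{(-1)^k}{k!}\,\frac{r^{2nk}}{(2nk-1)!}\,F_\mu^{(2nk-1)}(s). \tag{3.2}$$

**Proof.** First let $\mu=0$. Differentiation under the integral sign gives

$$\pi F^{(j-1)}(s)=-(j-1)!\int f(t)(t-s)^{-j}\,dt,\qquad j\ge1.$$

Since $r/(t-s)$ is bounded outside $I$, we may sum under the integral sign. Hence $\pi$ times the sum in (3.2) equals

$$\int f(t)\left[1-\exp\left(-\Big(\frac{r}{t-s}\Big)^{2n}\right)\right]dt .$$

The bracket lies in $[0,1]$. It tends to $1$ for $|t-s|<r$ and to $0$ for $|t-s|>r$, so dominated convergence proves (3.2).

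For general $\mu$, the difference $R=F_\mu-F$ is

$$R(s)=\frac{\mu}{\pi}\int_{-1}^{1}f(t)\int_0^1\sinh[\mu\tau(s-t)]\,d\tau\,dt .$$

Therefore

$$|R^{(j-1)}(s)|\le C|\mu|^j,\qquad C=\pi^{-1}e^{|\mu|(|s|+1)}\|f\|_{L^1}. \tag{3.3}$$

The contribution of $R$ to the sum in (3.2) has modulus at most $C\sum_{j\ge2n}(r|\mu|)^j/(j-1)!$. This is the tail of a convergent series, and it tends to zero. □

The last estimate adapts the way in which bounded moments are discarded in [10, 11]. We now recover [3, Corollary 1].

**Corollary 1.** *For every $\mu\in\mathbb C$, Theorem 1 holds with $F_\mu$ in place of $F$.*

**Proof.** Let $P$ be a primitive of the difference of two functions with the same data. Applying (3.2) to this difference gives $P(2s-x)=P(x)$ for all $s\in I$ and $x\in\mathbb R$. Thus $P$ is constant on each open interval $\{2s-x:s\in I\}$. These intervals cover $\mathbb R$, so $P$ is constant and the difference vanishes almost everywhere. □

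**Remark 2.** Formula (3.2) reconstructs $f$ near any point $x_0$. Choose $z$ with $(x_0+z)/2\in I$. The formula then gives $\int_z^x f(t)\,dt$ for all $x$ near $x_0$, and differentiation gives $f(x)$ almost everywhere. If $f$ is known but not zero on $I$, first subtract from $F_\mu$ the unweighted transform of $f\mathbf 1_I$. What remains is the unweighted transform of $f\mathbf 1_{\mathbb R\setminus I}$ plus $R$, and (3.3) still holds. The same formula therefore recovers $f$ outside $I$, even when $\mu$ is unknown.

## IV. Discussion and Conclusion

We have proved the uniqueness theorem of [3] for both data settings and all $p\ge1$. The complex-variable route needs the holomorphy of the Cauchy integral, the identity theorem, and a way back to the real line, such as the jump formulas or Stieltjes inversion. The moment route shares (2.1) with our proof. It then changes variables, invokes the Weierstrass approximation theorem, and passes from continuous test functions to vanishing almost everywhere. Alternatively it invokes the uniqueness theorem for the Fourier transform. In either version, the work that remains after (2.1) is done by the quoted theorem. In Section II that work consists of the identity (2.2) and its limit. Apart from the standard rules for limits under an integral sign, we used only the exponential series and the fact that an integrable function is determined by its primitive.

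The same method gives the cosh-weighted result and the explicit formula (3.2). That formula involves derivatives of every order and presupposes exact data. We do not propose it as a numerical algorithm, since the inverse THT is severely ill-posed without prior information on $f$ [7, 12].
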